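# HDG methods for the Stokes equation with identical condensed matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single face hybridizable, hybrid Raviart–Thomas, and hybrid Brezzi–Douglas–Marini discretizations of the Stokes equation are known to share their condensed matrix. We ask which other HDG methods share it and, more generally, when two HDG methods have the same matrix. We treat equal-order methods of any degree on simplices in dimension $d\ge2$, stabilized by one symmetric positive semidefinite matrix per face, whose local problems are solvable. Each of them turns out to be the Brezzi–Douglas–Marini method with a modified load and an explicit artificial viscosity on the highest orthogonal polynomial mode. In the augmented Lagrangian setting, two methods have the same element matrix if and only if these viscosities agree. The mixed element matrix is obtained if and only if the ranks of the face matrices add up to $d$. In the incompressible limit exactly one more family appears, the purely normal stabilizations. These give a pressure-robust velocity gradient and trace, and normality on interior faces is necessary for this property.

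**Keywords.** Augmented Lagrangian approach, hybridizable discontinuous Galerkin, pressure robustness, stabilization, Stokes equation.

## 1. Introduction

Hybridizable discontinuous Galerkin (HDG) methods for the velocity–pressure–gradient form of the Stokes equation go back to Nguyen, Peraire, and Cockburn [NPC10]. They use the same polynomial degree $k$ for all unknowns and couple the elements through a stabilization tensor $S$ on the faces. Optimal convergence on simplices was proved in [CGN+11]. Cockburn and Sayas [CS14] obtained divergence-conforming methods by sending the normal part of $S$ to infinity. Fu, Jin, and Qiu [FJQ19] analyzed a parameter-free method of this type, for which Fu and Kuang [FK23] proposed a multigrid preconditioner.

An augmented Lagrangian iteration reduces an HDG method to positive definite systems for the velocity trace. Lu, Wang, Kanschat, and Rupp [LWKR23] analyzed a multigrid method for these systems. Their starting point is that three methods have the same condensed matrix: the single face hybridizable (SFH), the hybrid Raviart–Thomas (RT-H), and the hybrid Brezzi–Douglas–Marini (BDM-H) method. For diffusion, this coincidence is due to [CG04, CDG08]. For the Stokes equation each face carries a matrix instead of a number, which leaves much more room. Which other tensors $S$ produce the same matrix, and does one of them give a pressure-robust method?

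In this paper, we answer these questions on simplices, for all $d\ge2$ and $k\ge0$. The tensor $S$ is symmetric, positive semidefinite, and constant on each face, and the local problems are assumed to be solvable. We prove the following.

1. The stabilization can be eliminated in closed form. What remains is BDM-H with a modified load and an elementwise constant viscosity tensor $\mathcal D$, which acts only on the orthogonal polynomials of degree $k$ (Theorem 3.3).
2. Two stabilizations give the same element matrix if and only if they give the same $\mathcal D$. In the incompressible limit, only the quadratic form of $\mathcal D$ on trace-free matrices counts (Theorem 5.3).
3. The mixed element matrix is obtained if and only if the ranks of $S$ on the $d+1$ faces add up to $d$. The incompressible limit adds the purely normal stabilizations and nothing else (Theorem 5.4).
4. Normal stabilizations give a pressure-robust gradient and trace, and pressure robustness forces $S$ to be normal on all interior faces (Theorem 6.1). Stabilizing the normal component on exactly $d$ faces gives a pressure-robust method with the matrix of [LWKR23].

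The size of $\mathcal D$ also gives explicit solver bounds on arbitrary simplicial meshes, and upper and lower error bounds on regular, quasi-uniform ones.

Several earlier works relate stabilized and mixed methods. M-decompositions [CFS17] compare an HDG method with mixed methods whose local spaces are larger or smaller. Stabilizations are exchanged for flux spaces in [Coc23, AC23], and [BD18] gives an abstract equivalence of primal and mixed skeletal methods. For diffusion, [CDGT14] bounds the condensed matrix in terms of the stabilization parameter, with unspecified constants. Here the BDM spaces are kept and the resulting coefficient is computed exactly. To our knowledge, this formula and the necessity statements in 2–4 are new. The pressure-robust velocity in 4 is not new, since it coincides with that of [FJQ19]. Obtaining pressure robustness through the load alone is an idea of Linke [Lin14], see also [DELS16].

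Section 2 describes the method, and Section 3 relates it to BDM-H. Section 4 studies the tensor $\mathcal D$. The classification is proved in Section 5, and pressure robustness is treated in Section 6. Section 7 contains the convergence analysis, and short conclusions follow.

## 2. Description of the method

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, polyhedral Lipschitz domain. For $f\in[L^2(\Omega)]^d$ we consider

$$L-\nabla u=0,\qquad -\nabla\cdot L+\nabla p=f,\qquad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{2.1}$$

where $p$ has mean zero.

### 2.1. Preliminaries and notation

Let $\mathcal T$ be a conforming mesh of closed simplices. No shape regularity is assumed before Section 7.2. An element $T$ has diameter $h_T$, vertices $a_0,\dots,a_d$, and barycentric coordinates $b_0,\dots,b_d$. The face $F_i$ opposite to $a_i$ has outer unit normal $\nu_i$ and distance $h_i$ from $a_i$. With $a\otimes b=ab^\top$, we have

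$$\nabla b_i=-\frac{\nu_i}{h_i},\qquad \sum_i\nabla b_i=0,\qquad \sum_i a_i\otimes\nabla b_i=I. \tag{2.2}$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, and $\langle\cdot,\cdot\rangle=\sum_T\langle\cdot,\cdot\rangle_{\partial T}$. Derivatives of discrete functions are taken elementwise. Matrices carry the Frobenius product $A:B$ and norm $|A|$.

Fix $k\ge0$, set $c_k=2k+d$, and let $\mathcal P_j=\{0\}$ for $j<0$. The spaces $W$, $V$, $Q$ consist of the matrix, vector, and scalar valued piecewise polynomials of degree at most $k$. The subspace $V^-\subset V$ has degree at most $k-1$. The space $M$ consists of the vector valued polynomials of degree at most $k$ on the faces that vanish on $\partial\Omega$. A subscript $T$ denotes the corresponding local space, without boundary condition.

Let $\Pi$ and $\Pi^-$ be the elementwise $L^2$ projections onto degree $k$ and $k-1$, and let $\Pi^\partial$ be the facewise projection onto degree $k$. The *highest mode* of a function $g$ is

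$$g^\perp=(\Pi-\Pi^-)g .$$

On $T$, its components belong to $Z=\{z\in\mathcal P_k(T): z\perp\mathcal P_{k-1}(T)\}$.

The discrete gradient $\mathcal G(v,\mu)\in W_T$ of $(v,\mu)\in V_T\times M_T$ is defined by

$$(\mathcal G(v,\mu),B)_T=-(v,\nabla\cdot B)_T+\langle\mu,B\nu\rangle_{\partial T}=(\nabla v,B)_T-\langle v-\mu,B\nu\rangle_{\partial T} \tag{2.3}$$

for all $B\in W_T$. It depends on $v$ only through $\Pi^-v$, and it has the standard commuting property

$$\mathcal G(\Pi^-w,\Pi^\partial w)=\Pi\nabla w\qquad\text{for }w\in[H^1(T)]^d. \tag{2.4}$$

### 2.2. Augmented Lagrangian approach

On each element, the stabilization $S$ equals a constant, symmetric, positive semidefinite matrix $S_i$ on $F_i$. We always assume that $S$ is *admissible*, that is,

$$\bar S=\sum_i h_i^{-1}S_i\quad\text{is positive definite.}$$

Let $\Delta t\in(0,\infty]$ and $\varepsilon=1/\Delta t$. Given $p^{\rm old}\in Q$, we seek $(L_h,u_h,p_h,\lambda_h)\in W\times V\times Q\times M$ such that

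$$(L_h,B)+(u_h,\nabla\cdot B)-\langle\lambda_h,B\nu\rangle=0, \tag{2.5a}$$

$$(-\nabla\cdot L_h+\nabla p_h,v)+\langle S(u_h-\lambda_h),v\rangle=(f,v), \tag{2.5b}$$

$$\varepsilon(p_h,q)-(u_h,\nabla q)+\langle\lambda_h\cdot\nu,q\rangle=\varepsilon(p^{\rm old},q), \tag{2.5c}$$

$$\langle-L_h\nu+p_h\nu+S(u_h-\lambda_h),\mu\rangle=0 \tag{2.5d}$$

for all $(B,v,q,\mu)\in W\times V\times Q\times M$. For $\Delta t<\infty$, this is one step of the augmented Lagrangian iteration in [NPC10, LWKR23]. For $\Delta t=\infty$, it is the HDG discretization of (2.1), and we require $p_h$ to have mean zero.

### 2.3. Local solvers

For $\mu\in M_T$, let $(L\mu,u\mu,p\mu)$ solve (2.5a)–(2.5c) on $T$ with $\lambda_h=\mu$, $f=0$, and $p^{\rm old}=0$. If $\Delta t=\infty$, we only admit $\mu$ with $\int_{\partial T}\mu\cdot\nu=0$, and $p\mu$ is defined up to a constant. The *element matrix* is the matrix of

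$$a^{\Delta t}_{S,T}(\mu,\eta)=(L\mu,L\eta)_T+\langle S(u\mu-\mu),u\eta-\eta\rangle_{\partial T}+\varepsilon(p\mu,p\eta)_T. \tag{2.6}$$

For $\Delta t<\infty$, the sum $a_S^{\Delta t}$ of these forms is the bilinear form of the condensed system for $\lambda_h$, see [LWKR23, Sect. 2.4].

Admissibility is necessary for unique solvability of the local problems. Indeed, if $\bar Se=0$, then $S_ie=0$ for all $i$, and $u=ez$ with $z\in Z$ solves the homogeneous problem.

## 3. Relation between HDG and BDM-H

It is known that $Z$ can be identified with the polynomials on any single face [CGS10, Lem. A.1]. We need the fact that this identification is a multiple of an isometry. This is implicit in [WH03], and we give a direct proof.

**Lemma 3.1.** *The restriction $Z\to\mathcal P_k(F_i)$ is bijective, and*

$$\langle w,z\rangle_{F_i}=\frac{c_k}{h_i}(w,z)_T\qquad\text{for all }w,z\in Z. \tag{3.1}$$

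*Proof.* The normal component of $x-a_i$ equals $h_i$ on $F_i$ and vanishes on the other faces. The divergence theorem gives

$$h_i\langle w,z\rangle_{F_i}=d\,(w,z)_T+((x-a_i)\cdot\nabla w,z)_T+(w,(x-a_i)\cdot\nabla z)_T .$$

The operator $(x-a_i)\cdot\nabla-k$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Hence each of the last two terms equals $k(w,z)_T$. This proves (3.1) and injectivity, and the two spaces have the same dimension. ∎

For $A\in\mathbb R^{d\times d}$ we define

$$\delta_i(A)=Aa_i-\bar S^{-1}\sum_jh_j^{-1}S_jAa_j . \tag{3.2}$$

These vectors do not depend on the choice of the origin. By their definition and (2.2),

$$\sum_ih_i^{-1}S_i\delta_i(A)=0,\qquad \sum_i\delta_i(A)\otimes\nabla b_i=A. \tag{3.3}$$

The *artificial viscosity* of $S$ on $T$ is the symmetric positive semidefinite map $\mathcal D=\mathcal D_S$ on $\mathbb R^{d\times d}$ given by

$$\mathcal DA:B=\frac1{c_k}\sum_ih_i^{-1}S_i\delta_i(A)\cdot\delta_i(B). \tag{3.4}$$

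Both $\delta_i$ and $\mathcal D$ act pointwise on matrix valued functions.

**Lemma 3.2.** *For $(v,\mu)\in V_T\times M_T$ and $G=\mathcal G(v,\mu)$, there is a unique $z\in Z^d$ with*

$$v-\mu=z+c_k^{-1}\delta_i(G^\perp)\quad\text{on }F_i,\qquad i=0,\dots,d. \tag{3.5}$$

*The function $\mathcal R(v,\mu):=v-z$ depends only on $\Pi^-v$ and $\mu$. If $G'$ and $z'$ belong to a second pair $(v',\mu')$, then*

$$\langle S(v-\mu),v'-\mu'\rangle_{\partial T}=c_k(\bar Sz,z')_T+(\mathcal DG^\perp,G'^\perp)_T. \tag{3.6}$$

*Proof.* By Lemma 3.1, there are unique $r_i\in Z^d$ with $r_i=v-\mu$ on $F_i$. We test the second form of (2.3) with $B\in Z^{d\times d}$. The volume term vanishes, and (3.1) and (2.2) give

$$G^\perp=c_k\sum_ir_i\otimes\nabla b_i. \tag{3.7}$$

Consequently,

$$c_k(r_i-r_j)=G^\perp(a_i-a_j)=\delta_i(G^\perp)-\delta_j(G^\perp).$$

Thus $z=r_i-c_k^{-1}\delta_i(G^\perp)$ is independent of $i$, which is (3.5). Adding an element of $Z^d$ to $v$ leaves $G$ unchanged and adds the same element to $z$, so it does not change $v-z$.

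Finally, by (3.1), the left-hand side of (3.6) equals

$$\sum_i\frac{c_k}{h_i}\Big(S_i\big(z+c_k^{-1}\delta_i(G^\perp)\big),\,z'+c_k^{-1}\delta_i(G'^\perp)\Big)_T .$$

The mixed terms vanish by (3.3), and (3.6) follows. ∎

We can now eliminate the stabilization from the scheme.

**Theorem 3.3.** *Let $S$ be admissible and $\Delta t\in(0,\infty]$. With $u_h^-=\Pi^-u_h$, system (2.5) is equivalent to*

$$L_h=\mathcal G(u_h^-,\lambda_h),\qquad u_h=\mathcal R(u_h^-,\lambda_h)+c_k^{-1}\bar S^{-1}f^\perp, \tag{3.8a}$$

$$(L_h+\mathcal DL_h^\perp-p_hI,\ \mathcal G(v,\mu))=(f,\mathcal R(v,\mu))\qquad\forall(v,\mu)\in V^-\times M, \tag{3.8b}$$

$$\operatorname{tr}L_h+\varepsilon p_h=\varepsilon p^{\rm old}. \tag{3.8c}$$

*The map $\mathcal G$ is injective on $V^-\times M$, and the system has a unique solution.*

*Proof.* Equation (2.5a) says that $L_h=\mathcal G(u_h,\lambda_h)$. Taking $B=qI$ in (2.3) then turns (2.5c) into (3.8c). Equations (2.5b) and (2.5d) together are equivalent to

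$$(L_h-p_hI,\mathcal G(v,\mu))+\langle S(u_h-\lambda_h),v-\mu\rangle=(f,v)\qquad\forall(v,\mu)\in V\times M.$$

Write $u_h=\mathcal R(u_h^-,\lambda_h)+z_h$ and $v=\mathcal R(\Pi^-v,\mu)+z$. Here $\Pi^-v$, $\mu$, and $z$ vary independently. By (3.6), the equation splits into (3.8b) and $c_k(\bar Sz_h,z)=(f,z)$. The latter gives the formula for $u_h$.

If $\mathcal G(v,\mu)=0$, then $\mathcal R(v,\mu)=\mu$ on all element boundaries by (3.5), and $\nabla\mathcal R(v,\mu)=0$ by (2.3). Hence $\mathcal R(v,\mu)$ is constant and vanishes on $\partial\Omega$. For $v\in V^-$, this gives $v=0$ and $\mu=0$.

For zero data, testing (3.8b) with $(u_h^-,\lambda_h)$ gives $L_h=0$ and $\varepsilon p_h=0$. If $\varepsilon=0$, we choose $w\in[H_0^1(\Omega)]^d$ with $\nabla\cdot w=p_h$. Then (2.4) and (3.8b) give $p_h=0$. Uniqueness implies existence. ∎

BDM-H is (3.8b)–(3.8c) with $\mathcal D=0$ and with the load $(f,v)$. We call its element form $a^{\Delta t}_{0,T}$ the *mixed form*, and we use the same definition for $k=0$, where $V^-=\{0\}$. This is the form that [LWKR23, Thm. 3.3] identifies with those of RT-H and SFH.

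**Lemma 3.4.** *The local solution is $(L\mu,u\mu,p\mu)=(G,\mathcal R(v,\mu),p)$, where $G=\mathcal G(v,\mu)$ and $(v,p)\in V_T^-\times Q_T$ solves*

$$\nabla\cdot\sigma=0,\qquad \operatorname{tr}G+\varepsilon p=0,\qquad \sigma:=G+\mathcal DG^\perp-pI. \tag{3.9}$$

*We have $a^{\Delta t}_{S,T}(\mu,\eta)=(\sigma,\mathcal G(w,\eta))_T$ for every $w\in V_T^-$, and*

$$a^{\Delta t}_{S,T}(\mu,\mu)=\min_{v\in V_T^-}\Big\{\|G\|_T^2+(\mathcal DG^\perp,G^\perp)_T+\Delta t\,\|\operatorname{tr}G\|_T^2\Big\},\qquad G=\mathcal G(v,\mu). \tag{3.10}$$

*For $\Delta t=\infty$, the last term stands for the constraint $\operatorname{tr}G=0$.*

*Proof.* The splitting in the previous proof, with test pairs $(w,0)$, gives (3.9). Here we use $(\sigma,\mathcal G(w,0))_T=-(\nabla\cdot\sigma,w)_T$. It also follows that $(\sigma,\mathcal G(w,\eta))_T$ is independent of $w$. For $w=\Pi^-u\eta$, this expression equals (2.6) by (3.6).

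Equations (3.9) are the optimality conditions of (3.10). This problem is strictly convex, since $\mathcal G(\cdot,0)$ is injective on $V_T^-$. If $\Delta t=\infty$, the constraint reads $(v,\nabla q)_T=\langle\mu\cdot\nu,q\rangle_{\partial T}$ for all $q\in Q_T$. It can be satisfied because $\int_{\partial T}\mu\cdot\nu=0$, and $p$ is its multiplier. ∎

## 4. Some properties of the artificial viscosity

We call an admissible $S$ on $T$

- *minimal* if $\sum_i\operatorname{rank}S_i=d$, that is, if $\mathbb R^d$ is the direct sum of the ranges of the $S_i$;
- *normal* if $S_i=\tau_i\,\nu_i\otimes\nu_i$ for all $i$, with $\tau_i\ge0$.

Any $d$ of the normals are linearly independent. Hence a normal $S$ has $d$ or $d+1$ positive parameters, and in the first case it is also minimal.

**Lemma 4.1.** *We have $(\mathcal DA)\nu_i=-c_k^{-1}S_i\delta_i(A)$ and*

$$\operatorname{ran}\mathcal D=\{B: B\nu_i\in\operatorname{ran}S_i\text{ for all }i\},\qquad \operatorname{rank}\mathcal D=\sum_i\operatorname{rank}S_i-d. \tag{4.1}$$

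*If all $S_i$ are positive definite, then*

$$\mathcal D^{-1}B=c_k\sum_ih_i^{-1}(S_i^{-1}B\nu_i)\otimes\nu_i. \tag{4.2}$$

*Proof.* By (2.2), the map $B\mapsto(B\nabla b_i)_i$ is a bijection from $\mathbb R^{d\times d}$ onto the tuples $(s_0,\dots,s_d)$ of vectors with sum zero. Its inverse is $(s_i)_i\mapsto\sum_is_i\otimes a_i$.

By (3.3), we may replace $\delta_i(B)$ by $Ba_i$ in (3.4). Thus $\mathcal DA$ corresponds to the tuple $s_i=c_k^{-1}h_i^{-1}S_i\delta_i(A)$. This proves the first identity and the inclusion "$\subset$" in (4.1).

Conversely, let $B\nu_i\in\operatorname{ran}S_i$ for all $i$, and let $\mathcal DA=0$. Then $S_i\delta_i(A)=0$, and (3.3) gives

$$A:B=\sum_i\delta_i(A)\cdot B\nabla b_i=0 .$$

Hence $B\in(\ker\mathcal D)^\perp=\operatorname{ran}\mathcal D$.

The range is therefore isomorphic to the kernel of the summation map $\prod_i\operatorname{ran}S_i\to\mathbb R^d$. This map is onto by admissibility, which gives the rank. For (4.2), insert $\delta_i(A)=-c_kS_i^{-1}(\mathcal DA)\nu_i$ into the second identity of (3.3). ∎

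**Lemma 4.2.** *We have $\mathcal D=0$ if and only if $S$ is minimal. We have $\mathcal DA:A=0$ for all trace-free $A$ if and only if $S$ is minimal or normal.*

*Proof.* The first claim is the rank formula. Since $\mathcal D$ is symmetric and positive semidefinite, the second property means that $\operatorname{ran}\mathcal D\subset\mathbb RI$. By (4.1), $\operatorname{ran}\mathcal D=\mathbb RI$ holds if and only if $\nu_i\in\operatorname{ran}S_i$ for all $i$ and the ranks add up to $d+1$. This says that $S_i=\tau_i\nu_i\otimes\nu_i$ with all $\tau_i>0$. ∎

Let $\kappa_T$ be the largest eigenvalue of $\mathcal D$ on $T$. For the standard choice of $S$, it is determined by classical quantities of the simplex.

**Lemma 4.3.** *Let $S_i=\tau I$ for all $i$, and let $x_T$ and $r_T$ be the incenter and the inradius of $T$. Then*

$$\mathcal DA=\frac{\tau}{2k+d}\,AC_T,\qquad C_T=\sum_ih_i^{-1}(a_i-x_T)\otimes(a_i-x_T),\qquad \kappa_T\le\frac{\tau h_T^2}{4(2k+d)r_T}.$$

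*For a triangle with circumradius $R_T$, we have $\operatorname{tr}C_T=2R_T$, and hence*

$$\frac{\tau R_T}{2(k+1)}\le\kappa_T\le\frac{\tau R_T}{k+1}.$$

*Proof.* The weights $w_i=r_T/h_i=|F_i|/|\partial T|$ are the barycentric coordinates of $x_T$. Thus $\delta_i(A)=A(a_i-x_T)$, which gives the formula for $\mathcal D$. For a unit vector $t$, the number $r_T\,C_Tt\cdot t$ is the variance of the values $t\cdot a_i$ with respect to these weights. It is at most $h_T^2/4$. For $d=2$,

$$r_T\operatorname{tr}C_T=\sum_{i<j}w_iw_j|a_i-a_j|^2=\frac{|F_0||F_1||F_2|}{|\partial T|}=\frac{4R_T|T|}{|\partial T|}=2R_Tr_T. \qquad∎$$

## 5. Identical condensed matrices and main result

By (3.10), equal viscosities give equal element matrices. The converse needs an argument, because the minimization over $v$ could hide a part of $\mathcal D$.

For $\Sigma\in\mathbb R^{d\times d}$, consider the system

$$A+\mathcal DA-\pi I=\Sigma,\qquad \operatorname{tr}A+\varepsilon\pi=0 \tag{5.1}$$

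for $(A,\pi)\in\mathbb R^{d\times d}\times\mathbb R$. For $\Sigma=0$, multiplication by $A$ gives $|A|^2+\mathcal DA:A+\varepsilon\pi^2=0$, so that $A=0$ and then $\pi=0$. Thus (5.1) is uniquely solvable, and we set $K_S\Sigma=A$.

Let $\operatorname{dev}$ be the orthogonal projection onto trace-free matrices, and let $\mathcal D^\circ$ be the restriction of $\operatorname{dev}\mathcal D$ to them. Then

$$K_S^{-1}A=A+\mathcal DA+\Delta t(\operatorname{tr}A)I\quad\text{if }\Delta t<\infty,\qquad K_S=(\mathrm{id}+\mathcal D^\circ)^{-1}\operatorname{dev}\quad\text{if }\Delta t=\infty. \tag{5.2}$$

In particular, $K_S$ is symmetric. Every solution of (3.9) satisfies $G^\perp=K_S\sigma^\perp$.

**Lemma 5.1.** *Let $(G,p,\sigma)$ solve (3.9) for $S$ and $\mu$, and let $(G',p',\sigma')$ solve it for $S'$ and $\eta$. Then*

$$a^{\Delta t}_{S,T}(\mu,\eta)-a^{\Delta t}_{S',T}(\mu,\eta)=\big((K_{S'}-K_S)\sigma^\perp,\sigma'^\perp\big)_T .$$

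*Proof.* By Lemma 3.4 and the symmetry of the forms, the left-hand side is $(\sigma,G')_T-(\sigma',G)_T$. The lower modes cancel, because

$$(\Pi^-\sigma,G')_T=(\Pi^-G,\Pi^-G')_T+\varepsilon(\Pi^-p,\Pi^-p')_T$$

is symmetric in the two solutions. The highest modes contribute $(\sigma^\perp,K_{S'}\sigma'^\perp)_T-(\sigma'^\perp,K_S\sigma^\perp)_T$. ∎

Next we show that the local solutions have sufficiently many highest modes. For $\xi\in\mathbb R^d\setminus\{0\}$, let $z_\xi\in Z\setminus\{0\}$ be the highest mode of $(\xi\cdot x)^k$.

**Lemma 5.2.** *Let $e,t,\xi\in\mathbb R^d$ with $\xi\neq0$ and $t\cdot\xi=0$. Then there is $\mu\in M_T$ for which (3.9) has a solution with $\sigma^\perp=(e\otimes t)z_\xi$.*

*Proof.* Let $(A,\pi)$ solve (5.1) for $\Sigma=e\otimes t$. We set

$$\mu_0|_{F_i}=-c_k^{-1}Aa_i\,z_\xi,\qquad G_0=\mathcal G(0,\mu_0),\qquad p_0=\pi z_\xi,\qquad \sigma_0=G_0+\mathcal DG_0^\perp-p_0I .$$

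By (3.7) and (2.2), $G_0^\perp=Az_\xi$. Hence $\sigma_0^\perp=(e\otimes t)z_\xi$, and $r=-\operatorname{tr}G_0-\varepsilon p_0$ belongs to $\mathcal P_{k-1}$.

The field $(e\otimes t)(\xi\cdot x)^k$ is divergence-free and differs from $\sigma_0$ by a polynomial of degree at most $k-1$. Therefore $g=-\nabla\cdot\sigma_0$ belongs to $[\mathcal P_{k-2}]^d$.

The Laplacian maps $\mathcal P_j$ onto $\mathcal P_{j-2}$. So we can choose $w_1\in[\mathcal P_k]^d$ and $\phi\in\mathcal P_{k+1}$ with

$$\Delta w_1=g,\qquad (1+\varepsilon)\Delta\phi=r-\nabla\cdot w_1 .$$

Then $w=w_1+\nabla\phi\in[\mathcal P_k]^d$ and $q=\Delta\phi\in\mathcal P_{k-1}$ satisfy

$$\Delta w-\nabla q=g,\qquad \nabla\cdot w+\varepsilon q=r .$$

Take $\mu=\mu_0+w|_{\partial T}$, $v=\Pi^-w$, and $p=p_0+q$. By (2.4), $G=G_0+\nabla w$ and $\sigma=\sigma_0+\nabla w-qI$. Thus (3.9) holds, and the highest modes are unchanged. If $\varepsilon=0$, then $\operatorname{tr}G=0$ also gives $\int_{\partial T}\mu\cdot\nu=0$. ∎

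With these two lemmas, we can prove the main results.

**Theorem 5.3.** *Let $T$ be a simplex in dimension $d\ge2$, let $k\ge0$, and let $S$ and $S'$ be admissible.*

*(a) For each $\Delta t<\infty$, we have $a^{\Delta t}_{S,T}=a^{\Delta t}_{S',T}$ if and only if $\mathcal D_S=\mathcal D_{S'}$.*

*(b) We have $a^{\infty}_{S,T}=a^{\infty}_{S',T}$ if and only if $\mathcal D_SA:A=\mathcal D_{S'}A:A$ for all trace-free $A$.*

*Proof.* By (5.2), both conditions are equivalent to $H:=K_{S'}-K_S=0$. Lemma 5.1 shows that this is sufficient.

Conversely, suppose that the forms agree. Lemmas 5.1 and 5.2 give

$$\big(H(e\otimes t):(e'\otimes t')\big)\,(z_\xi,z_{\xi'})_T=0$$

for all $e,e'$, all $t\perp\xi$, and all $t'\perp\xi'$, where $\xi,\xi'\ne0$.

Fix $e$, $e'$, and $t\ne0$. Since $d\ge2$, there is $\xi\ne0$ orthogonal to $t$. For $t'$ close to $t$, let $\xi'$ be the projection of $\xi$ onto the orthogonal complement of $t'$. Then $\xi'$ is close to $\xi$, and $(z_\xi,z_{\xi'})_T>0$.

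Thus the linear function $t'\mapsto H(e\otimes t):(e'\otimes t')$ vanishes on an open set, and hence everywhere. The rank-one matrices span $\mathbb R^{d\times d}$, so $H=0$. ∎

**Theorem 5.4.** *Let $T$ be a simplex in dimension $d\ge2$, let $k\ge0$, and let $S$ be admissible.*

*(a) For each $\Delta t<\infty$, we have $a^{\Delta t}_{S,T}=a^{\Delta t}_{0,T}$ if and only if $S$ is minimal.*

*(b) We have $a^{\infty}_{S,T}=a^{\infty}_{0,T}$ if and only if $S$ is minimal or normal.*

*(c) If $\Delta t<\infty$ and all $S_i$ are positive definite, then no other admissible stabilization has the same element matrix as $S$.*

*Proof.* For (a) and (b), let $S'$ be any minimal stabilization. Then $\mathcal D_{S'}=0$, so its element form is the mixed one. Now apply Theorem 5.3 and Lemma 4.2.

For (c), let $\mathcal D_{S'}=\mathcal D_S$. By the rank formula, all $S_i'$ are positive definite as well. For distinct indices $j,l,m$, formula (4.2) gives

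$$\big[\mathcal D^{-1}\big(e\otimes(a_j-a_l)\big)\big](a_j-a_m)=c_kh_jS_j^{-1}e\qquad\text{for all }e\in\mathbb R^d.$$

Hence $\mathcal D$ determines every $S_j$. ∎

**Remark 5.5.** SFH is the minimal stabilization that puts all of $\mathbb R^d$ on one face. One may equally stabilize each Cartesian component on a face of its own, the normal component on $d$ faces, or the tangential component on two edges of a triangle.

For minimal $S$, the $\delta_i(A)$ are characterized by $S_i\delta_i(A)=0$. So $\mathcal R$, and with it $L_h$, $p_h$, and $\lambda_h$, depends only on the ranges of the $S_i$. This extends the independence of the SFH parameter in [LWKR23, Thm. 3.6].

**Remark 5.6.** By (3.10), $a^{\Delta t}_{S,T}-a^{\Delta t}_{0,T}$ is positive semidefinite, so contributions of different elements cannot cancel. For $\Delta t<\infty$, equality of the assembled matrix with the mixed one therefore forces $S$ to be minimal on every element without a boundary face.

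## 6. Pressure robustness

In this section $\Delta t=\infty$. We call the method *pressure-robust* if $L_h$ and $\lambda_h$ do not change when a gradient $\nabla\phi$, $\phi\in H^1(\Omega)$, is added to $f$. By (3.8a), $u_h$ itself contains the term $c_k^{-1}\bar S^{-1}f^\perp$. The natural velocity is therefore

$$\tilde u_h=u_h-c_k^{-1}\bar S^{-1}f^\perp=\mathcal R(u_h^-,\lambda_h).$$

**Theorem 6.1.** *Let $S$ be admissible on every element.*

*(a) If $S$ is normal on every element, the method is pressure-robust. The velocity $\tilde u_h$ is $H(\operatorname{div})$-conforming, divergence-free, and unaffected by gradient forces. Moreover, $L_h$, $\lambda_h$, and $\tilde u_h$ are the same for all such $S$.*

*(b) If the method is pressure-robust, then $S_i=\tau_i\nu_i\otimes\nu_i$ for every element $T$ and every face $F_i\not\subset\partial\Omega$ of $T$.*

*Proof.* (a) Let $A$ be trace-free. By Lemmas 4.1 and 4.2, $S_i\delta_i(A)=0$ for all $i$. So $\nu_i\cdot\delta_i(A)=0$ on at least $d$ faces. Taking the trace in (3.3) gives $\sum_i\nabla b_i\cdot\delta_i(A)=0$, so the same holds on the last face.

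Now let $(v,\mu)\in V^-\times M$ satisfy $\operatorname{tr}\mathcal G(v,\mu)=0$, and set $\tilde v=\mathcal R(v,\mu)$. By (3.5),

$$\Pi^-\tilde v=v,\qquad \tilde v\cdot\nu=\mu\cdot\nu\quad\text{on all element boundaries}. \tag{6.1}$$

Taking $B=qI$ in (2.3) shows that $\nabla\cdot\tilde v=0$. Thus $\tilde v$ is conforming and divergence-free, with zero normal trace on $\partial\Omega$.

Conditions (6.1) determine $\tilde v$. Indeed, if $z\in Z^d$ satisfies $z\cdot\nu_i=0$ on $F_i$, then $z\cdot\nu_i=0$ on $T$ by Lemma 3.1. If this holds for $d$ faces, then $z=0$. In particular, $\tilde v$ does not depend on $S$.

The pair $(u_h^-,\lambda_h)$ has a trace-free discrete gradient. Restricting (3.8b) to such pairs gives

$$(L_h,\mathcal G(v,\mu))=(f,\tilde v). \tag{6.2}$$

This problem determines $(u_h^-,\lambda_h)$ and does not involve $S$. Its right-hand side vanishes for $f=\nabla\phi$.

(b) Let $F_i=T\cap T'$ be an interior face. Take $f=\nabla\phi$ with $\phi\in C_c^\infty(\mathbb R^d\setminus T')$.

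We claim that $f^\perp|_T$ ranges over all of $Z^d$. Suppose that $z\in Z^d$ satisfies $(\nabla\phi,z)_T=0$ for all these $\phi$. Functions $\phi$ supported inside $T$ give $\nabla\cdot z=0$. Functions supported near relative interior points of $F_j$, $j\ne i$, then give $z\cdot\nu_j=0$ on $F_j$. As above, $z=0$, which proves the claim.

By pressure robustness, $L_h=0$. The injectivity of $\mathcal G$ gives $u_h^-=0$ and $\lambda_h=0$, so $u_h=c_k^{-1}\bar S^{-1}f^\perp$. Hence $u_h$ vanishes on $T'$, while $u_h|_T$ is an arbitrary element of $Z^d$.

We test (2.5d) with a tangential $\mu$ supported on $F_i$. The pressure drops out, and $\langle S_iu_h|_T,\mu\rangle_{F_i}=0$ remains. By Lemma 3.1, the range of $S_i$ is orthogonal to all tangent vectors of $F_i$. Since $S_i$ is symmetric, the result follows. ∎

**Remark 6.2.** The pairs $(\tilde v,\mu)$ in this proof are exactly those with $\tilde v\in V$, $\nabla\cdot\tilde v=0$, and $\tilde v\cdot\nu=\mu\cdot\nu$. Thus (6.2) is the scheme [FJQ19, (2.5)] for the Stokes equation, restricted to divergence-free test functions.

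If exactly $d$ of the $\tau_i$ are positive on each element, then $S$ is both normal and minimal. Every augmented Lagrangian step then has the mixed matrix, and the iteration converges to this pressure-robust solution by Theorem 7.1 below. The V-cycle of [LWKR23] and its convergence theorem, under the hypotheses stated there, apply without change. SFH is minimal but not normal. It is not pressure-robust as soon as one stabilized face is interior.

## 7. Convergence analysis

### 7.1. Convergence of the solver

Let $\kappa=\max_T\kappa_T$. Let $\beta>0$ be the inf-sup constant of $\Omega$, so that every $q\in L^2(\Omega)$ with mean zero is the divergence of some $w\in[H_0^1(\Omega)]^d$ with $\|\nabla w\|\le\beta^{-1}\|q\|$. Part (b) below uses the classical argument for augmented Lagrangian methods [FG83].

**Theorem 7.1.** *Let $S$ be admissible on an arbitrary conforming simplicial mesh.*

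*(a) For all $\Delta t\in(0,\infty]$, we have*

$$a^{\Delta t}_{0,T}(\mu,\mu)\le a^{\Delta t}_{S,T}(\mu,\mu)\le(1+\kappa_T)\,a^{\Delta t}_{0,T}(\mu,\mu).$$

*(b) Let $p_h$ be the pressure for $\Delta t=\infty$. For a finite $\Delta t$, let $p^n$ be the pressure in (2.5) with $p^{\rm old}=p^{n-1}$, where $p^0\in Q$ has mean zero. Then*

$$\|p^n-p_h\|\le\Big(1+\frac{\Delta t\,\beta^2}{1+\kappa}\Big)^{-1}\|p^{n-1}-p_h\| .$$

*Proof.* Part (a) follows from (3.10) and $0\le(\mathcal DG^\perp,G^\perp)_T\le\kappa_T\|G\|_T^2$.

For (b), set $e^n=p^n-p_h$ and $E=L^n-L_h$. By (3.8),

$$(E+\mathcal DE^\perp,G)=(e^n,\operatorname{tr}G)\quad\forall G\in\mathcal G(V^-\times M),\qquad \Delta t\operatorname{tr}E=e^{n-1}-e^n .$$

The trace of a discrete gradient has mean zero, and hence so does $e^n$. Let $N^2=\|E\|^2+(\mathcal DE^\perp,E^\perp)$. The choice $G=E$ gives

$$\Delta t\,N^2+\|e^n\|^2=(e^{n-1},e^n).$$

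The choice $G=\Pi\nabla w$ with $\nabla\cdot w=e^n$ is possible by (2.4). It gives $\beta\|e^n\|\le\sqrt{1+\kappa}\,N$. Combining the two relations proves (b). ∎

For finite $\Delta t$, any preconditioner for the mixed matrix can thus be used for every $S$. The condition number grows by a factor of at most $1+\kappa$. For $S=\tau I$ on triangles, this factor is at most $1+\tau\max_TR_T/(k+1)$, whatever the angles are.

### 7.2. Error estimates

Let $\Delta t=\infty$. Let $\kappa_T^\circ$ be the maximum of $\mathcal DA:A$ over trace-free $A$ with $|A|=1$, and set $\kappa^\circ=\max_T\kappa_T^\circ$. By Lemma 4.2, $\kappa_T^\circ=0$ exactly for minimal and normal $S$.

Assume that the solution of (2.1) satisfies $\sigma:=L-pI\in[H^1(\Omega)]^{d\times d}$. We define $\Theta|_T\in Z^{d\times d}$ by

$$(\Theta,B)_T=c_k^{-1}\sum_i\langle(\sigma-\Pi\sigma)\nu_i,\delta_i(B)\rangle_{F_i}\qquad\forall B\in Z^{d\times d},$$

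and we set $e_L=\Pi L-L_h$ and $e_p=\Pi p-p_h$.

**Lemma 7.2.** *We have*

$$\|e_L\|\le\kappa^\circ\|L^\perp\|+\|\Theta\|,\qquad \beta\|e_p\|\le\|e_L\|+\|\mathcal DL_h^\perp\|+\|\Theta\| . \tag{7.1}$$

*Moreover, for every $w\in V\cap[H_0^1(\Omega)]^d$,*

$$(\mathcal DL^\perp,L^\perp)\le\Big((1+\kappa^\circ)\|e_L\|+\sqrt d\,\|e_p\|+\|\Theta\|\Big)\|\nabla(u-w)\| . \tag{7.2}$$

*Proof.* Let $(v,\mu)\in V^-\times M$, $G=\mathcal G(v,\mu)$, and $\tilde v=\mathcal R(v,\mu)$. Integration by parts, (2.3), and (3.5) give

$$(f,\tilde v)=(\sigma,\nabla\tilde v)-\langle\sigma\nu,\tilde v-\mu\rangle=(\Pi\sigma,G)-(\Theta,G^\perp).$$

Together with (3.8b), this yields

$$(e_L-e_pI,G)+(\mathcal De_L^\perp,G^\perp)=(\mathcal DL^\perp+\Theta,G^\perp). \tag{7.3}$$

By (2.4), $e_L$ is a trace-free discrete gradient, and $L^\perp$ is trace-free as well. Choosing $G=e_L$ gives the first bound in (7.1). Choosing $G=\Pi\nabla y$ with $\nabla\cdot y=e_p$ and $\|\nabla y\|\le\beta^{-1}\|e_p\|$ gives the second.

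For (7.2), choose $G=\Pi\nabla(u-w)$. Since $\nabla w$ has degree at most $k-1$, we have $G^\perp=L^\perp$. We solve (7.3) for $(\mathcal DL^\perp,L^\perp)$ and use $\|L^\perp\|\le\|G\|\le\|\nabla(u-w)\|$. ∎

We now fix $k$ and consider shape-regular, quasi-uniform meshes of size $h$. We assume that

$$|\delta_i(A)|\le\omega h_T|A|\qquad\text{for all }T,\ i,\ A \tag{7.4}$$

with a fixed $\omega$. This condition is invariant under multiplication of $S$ by a positive number. It holds with $\omega=1$ if all $S_i$ are multiples of $I$. Fix a ball $\mathcal B$ with closure in $\Omega$, and put $\bar\kappa=\sum_{T\subset\mathcal B}|T|\kappa_T^\circ$.

**Theorem 7.3.** *Under these assumptions, the following holds with constants that are independent of $h$ and depend on $S$ only through $\omega$.*

*(a) If $\sigma\in[H^{k+1}(\Omega)]^{d\times d}$, then $\|L-L_h\|\lesssim h^{k+1}+\kappa^\circ h^k$. If $S$ is minimal or normal on every element, then $\|L-L_h\|+\|p-p_h\|\lesssim h^{k+1}$.*

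*(b) There are $d^2-1$ smooth solutions of (2.1), independent of the mesh and of $S$, such that for each mesh and each $S$ at least one of them satisfies*

$$(1+\kappa^\circ)\big(\|L-L_h\|+\|p-p_h\|\big)\ge c\,\bar\kappa\,h^k-Ch^{k+1}.$$

*Proof.* By (3.1), (7.4), and standard approximation estimates,

$$\|\Theta\|_T\lesssim h^{1/2}\|\sigma-\Pi\sigma\|_{\partial T}\lesssim h^{k+1}|\sigma|_{k+1,T}.$$

Also $\|L^\perp\|\le\|L-\Pi^-L\|\lesssim h^k$. Part (a) follows from (7.1), since $\kappa^\circ=0$ implies $\mathcal DL_h^\perp=0$.

For (b), choose orthonormal pairs $(e_j,t_j)$ such that the matrices $e_j\otimes t_j$ form a basis of the trace-free matrices. Let $\chi\in C_c^\infty(\Omega)$ equal one on $\mathcal B$, and set

$$u_j=(e_j\otimes t_j-t_j\otimes e_j)\,\nabla\frac{\chi\,(t_j\cdot x)^{k+2}}{(k+1)(k+2)} .$$

These fields are divergence-free and solve (2.1) with $p=0$ and $f=-\Delta u_j$. On every $T\subset\mathcal B$ we have $L_j^\perp=(e_j\otimes t_j)z_{t_j}$, and $\|z_{t_j}\|_T^2\gtrsim h^{2k}|T|$ by scaling.

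The values of a positive semidefinite form on a fixed basis control its largest eigenvalue. Hence

$$\sum_j(\mathcal DL_j^\perp,L_j^\perp)\gtrsim\bar\kappa\,h^{2k}.$$

We apply (7.2) to the largest summand. We take for $w$ the Lagrange interpolant of $u_j$ if $k\ge1$, and $w=0$ if $k=0$, so that $\|\nabla(u_j-w)\|\lesssim h^k$. The claim follows from $\|e_L\|\le\|L-L_h\|$ and $\|e_p\|\le\|p-p_h\|$. ∎

**Remark 7.4.** Multiplying $S$ by $\theta>0$ multiplies $\mathcal D$ by $\theta$ and leaves $\omega$ unchanged. For minimal or normal $S$, the order $k+1$ thus holds uniformly in $\theta$. If instead $\bar\kappa\gtrsim\kappa^\circ>0$, a full order is lost in the worst case as soon as $\theta\kappa^\circ\ge1$. For $S=\tau I$, Lemma 4.3 gives $\kappa_T^\circ=\kappa_T\simeq\tau h$. For small $h$ and $\tau_0\le\tau\le1/h$, with $\tau_0$ sufficiently large, the lower bound is then of order $\tau h^{k+1}$, which matches (7.1).

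## 8. Conclusions

On simplices, an admissible facewise constant stabilization enters the condensed Stokes matrix only through an explicit viscosity on the highest polynomial mode. For finite time steps, the element matrix determines this viscosity. The coincidence of SFH with the mixed methods is one instance of a rank condition, which is also necessary. Another instance, the normal stabilization on $d$ faces, gives a pressure-robust method with the same matrix. We have not treated other element shapes, stabilizations that vary along a face, or the necessity of normality on boundary faces.
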